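# On the Undecidability of Exponential Instability with a Single Complementarity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive complementary eigenvalue of a matrix $A$ produces an exponentially growing solution of the unilateral system $\dot x=Ax+w$. When $A$ is symmetric, there is no exponential growth without such an eigenvalue. This paper shows that no computable criterion exists in the asymmetric case. For rational matrices of one fixed, large order, it is undecidable whether some solution grows exponentially, even if only one pair of variables is complementary. The result holds for matrices whose eigenvalues are simple and lie on the imaginary axis, and whose largest complementary eigenvalue is zero. For the matrices constructed, every unbounded solution eventually touches the constraint in a prescribed pattern of short contacts, and the impulses of these contacts carry out a computation.

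**Key Words:** eigenvalue complementarity, linear complementarity systems, projected dynamics, instability, undecidability.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$, $J\subseteq\{1,\dots,n\}$ and $\bar J=\{1,\dots,n\}\setminus J$. The Mixed Eigenvalue Complementarity Problem (MEiCP), with the identity as its second matrix, asks for $\lambda\in\mathbb R$ and $x\neq0$ such that

$$w=\lambda x-Ax,\qquad x_J\ge0,\quad w_J\ge0,\quad x_J^Tw_J=0,\quad w_{\bar J}=0. \tag{1.1}$$

Such a $\lambda$ is a *complementary eigenvalue*. The solutions of (1.1) correspond to the motions $e^{\lambda t}x$ of the system

$$\dot x=Ax+w,\qquad x_J\ge0,\quad w_J\ge0,\quad x_J^Tw_J=0,\quad w_{\bar J}=0. \tag{1.2}$$

We call (1.2) *exponentially unstable* if one of its solutions satisfies $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|>0$.

Complementary eigenvalues were introduced to study unilateral processes [18] and to detect instability in structures with frictional contact [16]. Júdice, Sherali, Ribeiro and Rosa [13] designed algorithms that find a positive complementary eigenvalue of an asymmetric problem, as well as the extreme ones. For symmetric $A$, the sign of the largest one settles the question of exponential instability. For asymmetric $A$, a positive eigenvalue is only a sufficient condition, and it is natural to ask what else must be computed.

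If $J=\emptyset$, it is enough to add the complex eigenvalues. The next case is $J=\{1\}$, a linear flow projected on a half-space. Here the MEiCP is elementary: the complementary eigenvalues are the real eigenvalues of $A$ and of $A_{\bar J\bar J}$. Our main result is that instability is already undecidable in this case.

**Theorem 1.1** *There is an integer $n$ such that no algorithm decides, given $A\in\mathbb Q^{n\times n}$, whether (1.2) with $J=\{1\}$ is exponentially unstable. This remains true for matrices whose eigenvalues are simple and lie on the imaginary axis, and whose largest complementary eigenvalue is $0$.*

Sufficient conditions for the stability and instability of complementarity systems appear in [8, 12], and planar systems with one constraint are treated in [7]. In dimension three, two stable linear modes can already be joined continuously into an unstable system [9].

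On the side of complexity, stability is NP-hard for discrete-time systems with two linear pieces [4] and undecidable for discrete-time systems with many saturations [2]. In continuous time, undecidability is known for piecewise constant vector fields [17] and for Skorokhod problems with a given initial state [11]. These constructions use many regions or many constraints. Theorem 1.1 is closest in form to the undecidability of whether a joint spectral radius exceeds one [5], and to a recent result on continuous-time switched systems [19]. In those problems the switching signal is supplied from outside. System (1.2) is autonomous and has unique solutions, and its only nonlinearity is one scalar complementarity condition.

Two ingredients of the proof are borrowed. The first is the encoding of Post's correspondence problem by matrix products [3, 15]. The second is the idea of letting one nonlinear element play different roles at different times, which is known for systems with delays [1, 10]. An ordinary differential equation has no delay line. Moreover, the initial state is arbitrary, so no schedule can be imposed on the contacts. We show that the system creates its own schedule, and that the errors of the resulting computation are quadratic in the growth rate. They are therefore too small to sustain growth by themselves.

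Section 2 treats the symmetric case and rewrites (1.2) as a convolution equation. Section 3 encodes Post's problem in a piecewise linear recurrence, which Section 4 turns into a network of running maxima. The matrix $A$ is constructed in Section 5, where the contacts are also located. Section 6 shows that the impulses follow the network. Theorem 1.1 is proved in Section 7, and Section 8 contains concluding remarks.

## 2 Complementary Eigenvalues and Exponential Growth

System (1.2) is a Lipschitz perturbation of a maximal monotone inclusion. Each initial state with $x_J\ge0$ therefore determines a unique locally Lipschitz solution. It depends continuously on that state, uniformly on bounded time intervals [6]. The following fact is standard.

**Theorem 2.1** *If (1.1) has a solution with $\lambda>0$, then (1.2) is exponentially unstable. The converse holds if $A$ is symmetric.*

**Proof:** For the first claim, take the motion $e^{\lambda t}x$. If $A$ is symmetric, the maximum $\lambda$ of $x^TAx$ subject to $x^Tx=1$ and $x_J\ge0$ is a complementary eigenvalue, by the KKT conditions. Along every solution, $\frac{d}{dt}x^Tx=2x^TAx\le2\lambda x^Tx$. $\square$

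From now on $J=\{1\}$, and $w$ denotes the scalar $w_1$.

Let $G$ be a real trigonometric polynomial of degree at most $d$, with rational coefficients and $G(0)=1$. The trigonometric polynomials of degree at most $d$ have the basis

$$G(s),\qquad \cos ks-1,\qquad \sin ks\qquad(k=1,\dots,d).$$

Let $A$ be the matrix of differentiation in this basis. It is rational, has order $n=2d+1$, and has eigenvalues $0,\pm i,\dots,\pm di$. The first coordinate of a polynomial is its value at $0$, and $e^{tA}$ is translation by $t$.

Write the initial state as $R+G*\mu_0$, where $\mu_0$ is a finite nonnegative measure on the circle $\mathbb R/2\pi\mathbb Z$. Let $\mu_t$ be the sum of $\mu_0$ and the image on the circle of the measure $w(s)\,ds$ on $[0,t]$. Let $I(t)$ be its mass. Then $x(t)$ is the translate by $t$ of $R+G*\mu_t$, and

$$x_1(t)=R(t)+\int G(t-s)\,d\mu_t(s)\ge0. \tag{2.1}$$

A time at which equality holds is a *contact*. The mass increases only on the set of contacts. If $G$ has positive mean, then $1+\|x(t)\|$ and $1+I(t)$ are comparable along each solution, so it suffices to study the growth of $I$.

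We write $a_\pm=\max\{\pm a,0\}$, and $\|\cdot\|$ is the maximum norm. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, are *absolute*. They do not depend on the instance of Post's problem, on the solution, or on the parameter $K$ of Section 5.

## 3 A Piecewise Linear Recurrence for Post's Problem

An instance of Post's problem consists of seven pairs $(\alpha_i,\beta_i)$ of strings over $\{1,2\}$. For a word $\iota=i_1\cdots i_k$ over $\{1,\dots,7\}$, let $\alpha_\iota$ and $\beta_\iota$ be the corresponding concatenations. The instance is *solvable* if $\alpha_\iota=\beta_\iota$ for some nonempty $\iota$. Solvability is undecidable [14].

Read the strings as integers in base three. Appending a letter to $\iota$ acts linearly on $(\alpha_\iota,\beta_\iota,1)$, and hence on its tensor square. Add a tenth coordinate that equals $0$ for the empty word and $1$ otherwise. This coordinate minus $2(\alpha_\iota-\beta_\iota)^2$ is positive exactly at solutions.

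After positive scalings, we obtain $M_1,\dots,M_7\in\mathbb Q^{10\times10}$ and $u,v\in\mathbb Q^{10}$ with

$$\|M_i\|\le\tfrac12,\qquad\|u\|_1\le\tfrac1{100},\qquad\|v\|\le\tfrac14,\qquad u^Tv=0.$$

The instance is solvable if and only if $u^TM_\iota v>0$ for some word $\iota$, where $M_\iota=M_{i_k}\cdots M_{i_1}$.

The recurrence acts on $\xi=(z,h,f,S)\in\mathbb R\times\mathbb R^{10}\times\mathbb R\times\mathbb R$ and has an input $r\ge0$. The variable $z$ selects a letter, $h$ stores a product, $f$ records faulty selections, and $S$ is an amplitude. The additional letter $0$ restarts the product.

For $i=0,\dots,7$, put

$$\zeta_i=56z-2ir,\qquad g_i=(r-|\zeta_i|)_+,\qquad X_0=rv,\qquad X_i=M_ih\quad(i\ge1).$$

At most one $g_i$ is positive. Let $[\,\cdot\,]_g$ denote componentwise projection on $[-g,g]$. Define $F(\xi,r)=(z',h',f',S')$ by

$$\begin{aligned}
z'&=\sum_i[\zeta_i]_{g_i},\qquad h'=\sum_i[X_i]_{g_i},\\
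f'&=\min\Big\{r,\ \tfrac12|f|+\sum_i\min\{g_i,(\|X_i\|-g_i)_+\}\Big\},\\
S'&=\min\{2r,\ |S|+(u^Th-|f|)_+\}.
\end{aligned}$$

Then $\|F(\xi,r)\|\le2r$ for all $\xi$. Moreover,

$$|\zeta_i|\le r/2,\quad\|h\|\le r\quad\Longrightarrow\quad z'=\zeta_i,\quad h'=X_i,\quad 0\le f'\le|f|/2. \tag{3.1}$$

**Lemma 3.1** *If the instance is unsolvable, there is a $2$-Lipschitz function $\psi\ge0$ with $\psi(0)=0$ such that, for all $\xi$ and $r\ge0$,*

$$\psi(F(\xi,r))\le\tfrac12\psi(\xi),\qquad S'\le|S|+\psi(\xi).$$

**Proof:** Let $\Phi(h)=\sup_\iota2^{|\iota|}(u^TM_\iota h)_+$, the empty word included. This function is sublinear and satisfies

$$u^Th\le\Phi(h)\le\|h\|,\qquad\Phi(M_ih)\le\tfrac12\Phi(h),\qquad\Phi(v)=0.$$

Put $\psi(\xi)=(\Phi(h)-|f|)_+$. The bound on $S'$ is immediate.

If all $g_i$ vanish, then $h'=0$. If $g_i>0$, then both $\Phi(h')\le g_i\le r$ and $\Phi(h')\le\frac12\Phi(h)+(\|X_i\|-g_i)_+$. In either case $\Phi(h')\le f'+\frac12\psi(\xi)$. $\square$

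The map $F$ is built from linear operations and positive parts. It can thus be evaluated by a program of fixed length,

$$o_\nu=\big(\ell_\nu(r,\xi,o_1,\dots,o_{\nu-1})\big)_+,\qquad\nu=1,\dots,\nu_*, \tag{3.2}$$

where the $\ell_\nu$ are linear forms with rational coefficients bounded by an absolute constant.

The last $24$ steps are the *output steps*. They produce $z'_\pm$, the components of $h'_\pm$, $f'$, and finally $S'$. For these steps $o_\nu\le2r$. For every step, $o_\nu\le c_*(r+\frac12\|\xi\|)$ with an absolute integer $c_*\ge2$.

## 4 A Network of Running Maxima

Impulses accumulate and cannot be erased. We therefore implement (3.2) with quantities that never decrease.

A *network* has sites $1,\dots,m$ and weights $a_{jl}$, with $a_{jj}=0$. In each *round* the sites are visited in order. Site $j$ holds a mass $I_j^k\ge0$ after round $k$, and its *input* in round $k$ is

$$U_j^k=\sum_{l<j}a_{jl}I_l^k+\sum_{l>j}a_{jl}I_l^{k-1}.$$

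We put $W_j^k=I_j^k-I_j^{k-1}$ and $I^k=\sum_jI_j^k$.

Our network has the following sites, in this order:

$$1,\quad2,\quad3,\quad P,\quad Q_1,\dots,Q_{\nu_*},\quad N'_\nu\ (\nu\text{ an output step}),\quad N_1,\dots,N_{\nu_*},\quad P'',\quad P'.$$

A lettered site and its mass have the same name. Let $P_\nu^k=2P^k$ for output steps, and $P_\nu^k=c_*(P^k+P^{k-1})$ for the other steps. Define

$$r_k=P^k-P^{k-1},\qquad\hat Q_\nu^k=P_\nu^k-N_\nu^k,\qquad o_\nu^k=Q_\nu^k-\hat Q_\nu^{k-1}.$$

Let $\xi^k=(z^k,h^k,f^k,S^k)$ be the vector obtained by reading the increments $\hat Q_\nu^k-\hat Q_\nu^{k-1}$ as the values of the output steps. In particular, $S^k=\Theta^k-\Theta^{k-1}$, where $\Theta^k=\hat Q_{\nu_*}^k$.

The weights are specified by the following table.

| Site | Input in round $k$ |
|---|---|
| $1$ | $\Theta^{k-1}=2P^{k-1}-N_{\nu_*}^{k-1}$ |
| $2$ | $-I_1^k$ |
| $3$ | $I_1^k+I_2^k$ |
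| $P$ | $I_3^k$ |
| $Q_\nu$ | $\hat Q_\nu^{k-1}+\ell_\nu(r_k,\xi^{k-1},o_1^k,\dots,o_{\nu-1}^k)$ |
| $N'_\nu$ | $N_\nu^{k-1}$ |
| $N_\nu$ | $P_\nu^k-Q_\nu^k$ |
| $P''$ | $(P')^{k-1}$ |
| $P'$ | $P^k$ |

In the inputs of $Q_\nu$ and $N_\nu$, the overwritten values $P^{k-1}$, $P^{k-2}$ and $N_\nu^{k-2}$ are replaced by the current masses of $P'$, $P''$ and $N'_\nu$. Accordingly, we set $P^{-1}=(P'')^0$ and $N_\nu^{-1}=(N'_\nu)^0$. The number $m$ is absolute, and the weights are rational and absolutely bounded.

The *positive graph* has an arc $l\to j$ whenever $a_{jl}>0$. Since $Q_\nu$ enters the input of $N_\nu$ with a negative sign, the table shows that

$$\text{the only cycle of the positive graph is }1\to3\to P\to1. \tag{4.1}$$

For $b$ large and $z^0\in[-\frac12,\frac12]$, the *prepared masses* at round $0$ are

$$I_1=I_3=P=P'=b,\quad I_2=0,\quad P''=b-1,$$
$$Q_\nu=b+1,\quad N_\nu=P_\nu^0-b-1,\quad N'_\nu=N_\nu-2+d_\nu,$$

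where the $d_\nu\in[0,1]$ are the output values that encode $(z^0,0,0,1)$. They give $r_0=1$, $\hat Q_\nu^0=Q_\nu^0$ and $\xi^0=(z^0,0,0,1)$.

For $j\neq2$, we have $I_j^0\ge b-O(1)$ and $\sum_la_{jl}I_l^0=I_j^0+O(1)$. Hence, for $b$ above an absolute constant,

$$I_j^0\le2\sum_l(a_{jl})_+I_l^0\qquad\text{for all }j. \tag{4.2}$$

A *run* is a sequence of masses that satisfies

$$I_j^k=\max\{I_j^{k-1},\ U_j^k-B_j^k+O(E_k)\},\qquad k\ge1. \tag{4.3}$$

Here the errors $E_k$ and the offsets $B_j^k$ are nonnegative and nondecreasing in $k$, and $B_j^k=0$ for $j\notin\{1,3\}$. We also require that either $E_1\ge I^0$ or the initial masses are prepared.

**Lemma 4.1** *Every run satisfies, for $k\ge1$,*

*(i) $\xi^k=F(\xi^{k-1},r_k)+O(E_k)$;*

*(ii) $I_1^k-O(E_k)\le\Theta^k\le2I^k$;*

*(iii) $W_j^k\le C\max_{0\le k'<k}S^{k'}_++O(E_k)$ for every site $j$.*

**Proof:** Write $O$ for $O(E_k)$. The inputs of $P'$, $P''$ and $N'_\nu$ are nondecreasing, so by (4.3) their masses equal their inputs up to $O$. The replacements described below the table therefore change the inputs only by $O$.

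Put $D_\nu^k=Q_\nu^k-\hat Q_\nu^k$ and $p_\nu^k=P_\nu^k-P_\nu^{k-1}$. For the sites $Q_\nu$ and $N_\nu$, (4.3) becomes

$$o_\nu^k=\max\{D_\nu^{k-1},\ \ell_\nu(r_k,\xi^{k-1},o_1^k,\dots,o_{\nu-1}^k)+O\},$$
$$D_\nu^k=\max\{o_\nu^k-p_\nu^k,\ O\}.$$

Thus $D_\nu^k$ and $o_\nu^k$ are at least $-CE_k$. Also $\hat Q_\nu^k-\hat Q_\nu^{k-1}=\min\{p_\nu^k,\,o_\nu^k+O\}$, which gives $\|\xi^k\|\le2r_k+O$.

We show by induction on $\nu$, for all $k$ at once, that $D_\nu^k=O$ and that $o_\nu^k$ equals, up to $O$, the exact value of step $\nu$ at $(r_k,\xi^{k-1})$. That exact value is at most $p_\nu^k+O$, by the bounds following (3.2). The induction hypothesis and the two equations then give

$$D_\nu^k\le\max\{D_\nu^{k-1}-p_\nu^k,\ CE_k\}.$$

Now $p_\nu^k\ge0$ for $k\ge2$, while $D_\nu^0$ and $(p_\nu^1)_-$ are $O(E_1)$. Hence $D_\nu^k=O$, and the first equation gives the claim about $o_\nu^k$. Since $\hat Q_\nu^k-\hat Q_\nu^{k-1}=o_\nu^k-D_\nu^k$, this proves (i).

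The sequence $\Theta^k=Q_{\nu_*}^k+O$ is nondecreasing up to $O$, and it is the input of site $1$. Together with $\Theta^k\le2P^k$, this gives (ii).

For $k=1$, (iii) follows from the requirement on the initial masses. For $k\ge2$, (4.3) gives $W_j^k\le(U_j^k-U_j^{k-1})_++O$. For $j=1$ the right side is $S_+^{k-1}+O$. For the other sites, use induction along the positive graph with the arc $P\to1$ removed, which is acyclic by (4.1). $\square$

## 5 Construction of the Matrix and Location of the Contacts

Choose Gaussian primes $\varpi_j$ above $m$ distinct rational primes congruent to $1$ modulo $4$. Define $t_j\in(0,2\pi)$ by $e^{it_j}=\varpi_j/\bar\varpi_j$, numbered so that $t_1<\dots<t_m$. The sines and cosines of these angles are rational. By unique factorization, no nontrivial integer combination of them lies in $2\pi\mathbb Z$.

On the circle, put $T=\{t_1,\dots,t_m\}$ and $\mathcal D=T-T$. The differences $t_j-t_l$ with $j\ne l$ are distinct. Define

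$$\kappa_{13}(\theta)=\kappa_{31}(\theta)=\theta^2,\qquad\kappa_{j1}(\theta)=\theta^4\quad(j\ne1,3),\qquad\kappa_{jl}=0\quad\text{otherwise}.$$

There are trigonometric polynomials $G_0$ and $H$ with rational coefficients, of degree at most $d=4|\mathcal D|$, such that for all real $\theta$ and $s$,

$$\begin{aligned}
G_0(t_j-t_l+\theta)&=\kappa_{jl}(\theta)+O(\theta^8),\qquad G_0(s)\ge c\operatorname{dist}(s,\mathcal D)^8,\\
H(t_j-t_l+\theta)&=\delta_{jl}-a_{jl}+O(\theta^8).
\end{aligned} \tag{5.1}$$

Indeed, each expansion imposes $2d$ rational linear conditions. They can be met because a nonzero trigonometric polynomial of degree at most $d$ has at most $2d$ zeros, counted with multiplicity. Using a fixed rational right inverse keeps the coefficients of $H$ absolutely bounded. The lower bound on $G_0$ is obtained by adding a large multiple of $\prod_{p\in\mathcal D}(1-\cos(s-p))^4$.

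Set

$$G=KG_0+H,$$

and let $A$ be the matrix associated with $G$ in Section 2. The integer $K$ will only be required to exceed finitely many absolute constants. It can thus be fixed once and for all, and $A$ is computable from the instance. Note that $G(0)=1$ and that $G$ has positive mean.

The three orders of vanishing have separate purposes. Sites $1$ and $3$ fix each other's contact times through the quadratic terms. Site $1$ fixes the remaining contact times through the quartic terms. Everything else is flat to order eight and acts as an error.

We study two kinds of solutions together.

- An *unbounded solution* has $\mu_0=0$, an arbitrary $R$, and $I(t)\to\infty$.
- A *prepared solution* has $R=0$ and $\mu_0=\sum_jI_j^0\delta_{t_j}$, with prepared masses. This initial state is admissible: $-t_j\notin\mathcal D$, so $G(-t_j)>0$.

The word "eventually" means "for all large times" for the first kind, and "for all times" for the second. Two points of the circle are *compatible* if their difference lies in $\mathcal D$.

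**Lemma 5.1** *A set of pairwise compatible points is contained in a set $\varphi+T$ or $\varphi-T$. A point that is compatible with three distinct points of $\varphi\pm T$ belongs to that set.*

**Proof:** After a translation, two distinct compatible points are $t_a$ and $t_b$. By independence, any further point compatible with both is of the form $t_i$ or $t_a+t_b-t_j$, with $i,j\notin\{a,b\}$. A point of the first form is never compatible with one of the second. Both claims follow. $\square$

**Lemma 5.2** *Eventually, each contact $t$ belongs to a set $\varphi\pm T$ such that each of the three arcs of radius $CK^{-1/8}$ about $\varphi\pm t_1$, $\varphi\pm t_3$ and $\varphi\pm t_P$ has $\mu_t$-mass at least $cI(t)$.*

**Proof:** At every contact, (2.1) and (5.1) give

$$K\int\operatorname{dist}(t-s,\mathcal D)^8\,d\mu_t(s)\le C(I(t)+\|R\|).$$

Suppose that $I=I(t)\ge K\|R\|$. Integrate this inequality against $w$ over $[0,t]$. Since $\mathcal D=-\mathcal D$ and the atoms of $\mu_0$ are compatible, we obtain

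$$\iint\operatorname{dist}(s-s',\mathcal D)^8\,d\mu_t(s)\,d\mu_t(s')\le CI^2/K. \tag{5.2}$$

For $p\in t-\mathcal D$, let $m_p$ be the mass of the closed arc of radius $\Lambda K^{-1/8}$ about $p$, where $\Lambda\ge1$ is chosen below. For large $K$ these arcs are disjoint. The mass outside them is at most $C\Lambda^{-8}I$.

Suppose that the arc about $p$ contains a contact in $[0,t]$, and let $t'$ be the last one. We have $G\ge H$, and $H(t'-s)\ge\frac12$ for $s$ in the arc. So (2.1) at $t'$ gives

$$m_p\le2\int H(t'-s)_-\,d\mu_t(s)+2\|R\|.$$

If the arc contains no contact and $m_p>0$, its mass is a single atom $t'=t_j$ of $\mu_0$, and the same inequality follows from (4.2). In all cases,

$$m_p\le2\sum_{p'}H(p-p')_-\,m_{p'}+C(\Lambda K^{-1/8}+\Lambda^{-8})I.$$

Start at the heaviest arc and apply this inequality $m$ times, taking first $\Lambda$ and then $K$ large. This produces points $p_0,\dots,p_m$ with $m_{p_i}\ge cI$ and $H(p_i-p_{i+1})<0$.

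Their differences lie in the finite set $\mathcal D-\mathcal D$. By (5.2) they must lie in $\mathcal D$. Lemma 5.1 places the points in a set $\varphi\pm T$, where they describe a walk in the positive graph or in its reverse. This walk repeats a site, so by (4.1) it visits $1$, $3$ and $P$. Finally, $t$ is compatible with the three corresponding points, so $t\in\varphi\pm T$. $\square$

**Lemma 5.3** *Eventually, the sign in Lemma 5.2 is constant, and the numbers $\varphi$ have real representatives $\theta(t)$ such that, for contacts $s\le t$,*

$$|\theta(t)-\theta(s)|\le CK^{-1/8}\Big(1+\log\frac{I(t)}{I(s)}\Big). \tag{5.3}$$

*For a prepared solution the sign is $+$, and (5.3) also holds for $s=0$ with $\theta(0)=0$.*

**Proof:** Suppose first that $I(t)\le2I(s)$. The six arcs given by Lemma 5.2 at $s$ and $t$ all have $\mu_t$-mass at least $cI(t)$. By (5.2), the differences of their centres are within $CK^{-1/8}$ of $\mathcal D$. Since $\mathcal D+\mathcal D$ is finite, each centre at time $t$ is within $CK^{-1/8}$ of a point exactly compatible with the three centres at time $s$. By Lemma 5.1, that point lies in $\varphi(s)\pm T$.

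Let $j_1,j_3,j_P$ be the sites of the three points so obtained. If the signs at $s$ and $t$ were opposite, then $t_{j_1}-t_{j_3}=t_3-t_1$ and $t_{j_1}-t_{j_P}=t_P-t_1$. This would force both $j_1=3$ and $j_1=P$. So the signs agree, $j_1=1$, and $\varphi(t)$ is within $CK^{-1/8}$ of $\varphi(s)$.

Now choose the representatives successively on intervals over which the continuous function $I$ doubles. This gives (5.3). At the first contact of a prepared solution, the three arcs contain atoms of $\mu_0$, and the same comparison applies with the set $T$. $\square$

Let $(\tau_q)$ enumerate $\pm T+2\pi\mathbb Z$ in increasing order. Each contact covered by Lemma 5.3 has the form $t=\tau_q+\theta(t)$. We call $\theta(t)$ its *phase*, $q$ its *window*, and the $j$ with $\tau_q\equiv\pm t_j$ its *site*. The atom of $\mu_0$ at $t_j$ has site $j$ and phase $0$.

For an unbounded solution, we move the mass that precedes these contacts into $R$ and remove it from $I$. This preserves (5.3), and eventually $\|R\|\le I/K$ again.

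At a given time, let $\rho_j$ be the measure on $\mathbb R$ that distributes the mass of site $j$ according to phase. Let $I_j$ be its total mass, and put $\rho=\sum_j\rho_j$. Integrating (5.3) gives, at contacts,

$$\int|\theta(t)-\theta'|^p\,d\rho(\theta')\le CK^{-p/8}I\qquad(1\le p\le14). \tag{5.4}$$

Mass of another site can lie in one of the arcs of Lemma 5.2 only if its phase differs from $\theta(t)$ by at least $c$. By (5.4), such mass is $O(I/K)$. Hence, eventually,

$$I_1\ge cI,\qquad I_3\ge cI. \tag{5.5}$$

Applying (5.3) on intervals where $I$ at most doubles shows that the window index is nondecreasing in time. At a contact of site $j$, the inequality $G\ge H$ together with (5.1) and (5.4) gives $I_j\le C\sum_{l\ne j}I_l+CI/K$. Thus $I$ grows by at most an absolute factor in each window. By (5.3), each window then has diameter $O(K^{-1/8})$, and different windows are separated by at least $c$.

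We shall use the following consequence. Suppose that $\vartheta$ is within $CK^{-1/8}$ of the last phase preceding window $q$. Then the *test time* $\tau_q+\vartheta$ comes after all earlier windows and before all later ones, even if window $q$ is empty.

If the sign is $+$, then at a time $t=\tau_q+\theta$ of site $j$, (2.1) and (5.1) give

$$x_1(t)=I_j-\sum_la_{jl}I_l+K\sum_l\int\kappa_{jl}(\theta-\theta')\,d\rho_l+R(t)+O\Big(K\int|\theta-\theta'|^8d\rho\Big). \tag{5.6}$$

If the sign is $-$, the same formula holds with $a_{lj}$ and $\kappa_{lj}$, and the sites are visited in reverse order. Site $2$ was included in the network to exclude this case.

**Lemma 5.4** *The sign is always $+$.*

**Proof:** Su ppose that it is $-$, so that the solution is unbounded. At a late contact $t$ of site $1$, (5.6) and (5.4) give

$$K\int(\theta(t)-\theta')^2d\rho_3\le CI,\qquad K\int(\theta(t)-\theta')^4d\rho_l\le CI\quad(l\ne1,3).$$

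At contacts of site $3$, the first inequality holds with $\rho_1$. Integrating these two quadratic bounds in time yields $K\iint(\theta-\theta')^2d\rho_1d\rho_3\le CI^2$ for large times. With (5.5), it follows that $K\int(\theta(t)-\theta')^2d\rho_1\le CI$ also holds at late contacts of site $1$.

The Cauchy–Schwarz inequality and (5.4), with $p=12$ and $p=14$, now give

$$K\int|\theta(t)-\theta'|^8d\rho\le CK^{-1/4}I.$$

The window preceding that of $t$ belongs to site $2$. In the transposed network, the inputs of sites $1$ and $2$ are $I_3-I_2$ and $I_3$. Apply (5.6) at $t$, and at the test time of site $2$ with phase $\theta(t)$. We obtain

$$I_1\le I_3-I_2+CK^{-1/4}I,\qquad I_2\ge I_3-CK^{-1/4}I.$$

Hence $I_1\le CK^{-1/4}I$. Site $1$ has arbitrarily late contacts by (5.5), and at these the last bound contradicts (5.5). $\square$

## 6 Reduction of the Dynamics to the Network

The windows now fall into rounds, and we let $I_j^k$ be the mass of site $j$ after round $k$. We use one notation for the two kinds of solutions.

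- For an unbounded solution, a late round is numbered $0$, and $\langle\cdot\rangle$ denotes the limit superior as time tends to infinity.
- For a prepared solution, we fix any last round, and $\langle\cdot\rangle$ denotes the supremum from round $1$ to that round.

The relative growth rate is measured by

$$\varepsilon=\Big\langle\max_jW_j^k/I^k\Big\rangle\le1.$$

For $j=1,3$, let $\bar\theta_j$ be the mean of $\rho_j$, and put $V_j=K\int(\theta'-\bar\theta_j)^2d\rho_j$. During a window of site $j$,

$$d\bar\theta_j=(\theta-\bar\theta_j)\frac{dI_j}{I_j},\qquad dV_j=K(\theta-\bar\theta_j)^2\,dI_j. \tag{6.1}$$

**Theorem 6.1** *The masses of an unbounded or prepared solution form a run with $B_1^k=V_3^{k-1}$, $B_3^k=V_1^k$ and*

$$\langle E_k/I^k\rangle\le C\varepsilon^2/K. \tag{6.2}$$

*For a prepared solution, moreover, $0\le V_j^k-V_j^{k-1}\le C\varepsilon W_j^k$ for $j=1,3$ in the rounds considered.*

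**Proof:** Consider the window of site $j$ in round $k$. Put $j'=3$ if $j=1$, and $j'=1$ otherwise. The phase $\vartheta=\bar\theta_{j'}$ is constant during this window, and by (5.4) and (5.5) it defines a test time.

The term of (5.6) that contains $\kappa$ is bounded below by $B_j^k+\Pi(\theta)$, where

$$\Pi(\theta)=KI_{j'}(\theta-\vartheta)^2\quad(j=1,3),\qquad\Pi(\theta)=KI_1(\theta-\vartheta)^4\quad(j\ne1,3).$$

For $j=1,3$ this is an identity, and otherwise it is Jensen's inequality. At $\theta=\vartheta$ the term equals $B_j^k+\eta'$. Here $\eta'=0$ for $j=1,3$, and $\eta'=K\int(\theta'-\bar\theta_1)^4d\rho_1$ for the other sites.

Let $\eta$ be the largest absolute value of the sum of the last two terms of (5.6), over the test time and the contacts of the window. At the test time $x_1\ge0$, and at a contact $t$ we have $x_1=0$. Therefore

$$I_j^k\ge U_j^k-B_j^k-\eta-\eta',\qquad I_j(t)+\Pi(\theta(t))\le U_j^k-B_j^k+\eta.$$

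Let $E_k$ be the largest value of $\eta+\eta'$ up to round $k$, increased by $I^0$ for an unbounded solution. Using the last contact of the window, if there is one, we obtain (4.3). Subtracting the two inequalities also gives

$$\Pi(\theta(t))\le W_j^k+2\eta+\eta'. \tag{6.3}$$

It remains to estimate the errors. Define

$$\omega_1=\langle|\bar\theta_1-\bar\theta_3|\rangle+\langle|\theta(t)-\bar\theta_1(t)|\rangle_{1,3},\qquad\omega=\omega_1+\langle|\theta(t)-\bar\theta_1(t)|\rangle,$$

where the subscript restricts $t$ to the contacts of sites $1$ and $3$, and the last term runs over all contacts. By (5.4) and (5.5), the number $\chi=K\omega^8$ is at most $C$.

By (6.1) and (5.5), the mean $\bar\theta_1$ moves by at most $C\omega_1(1+\log(I(t)/I(s)))$ between times $s$ and $t$. Integration against the mass gives

$$\Big\langle I^{-1}\!\int|\theta'-\bar\theta_1|^8d\rho\Big\rangle\le C\omega^8,\qquad\Big\langle I^{-1}\!\int|\theta'-\bar\theta_1|^4d\rho_1\Big\rangle\le C\omega_1^4.$$

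For an unbounded solution, this argument is applied after a late time, with $\omega$ and $\omega_1$ increased by an arbitrarily small amount. The earlier mass contributes $O(\log^8I)$, with a constant that depends on that time, and this is $o(I)$. The term $R$ is also $o(I)$. Thus

$$\langle\eta/I\rangle\le C\chi,\qquad\langle\eta'/I\rangle\le CK\omega_1^4. \tag{6.4}$$

For sites $1$ and $3$, (6.3) now gives $\langle|\theta(t)-\bar\theta_{j'}|\rangle_{1,3}\le\delta$, where $\delta=C\sqrt{(\varepsilon+\chi)/K}$. Furthermore,

$$d\big[I_1I_3(\bar\theta_1-\bar\theta_3)\big]=(\theta-\bar\theta_3)I_3\,dI_1-(\theta-\bar\theta_1)I_1\,dI_3.$$

Comparison with $d(I_1I_3)$ shows that $\langle|\bar\theta_1-\bar\theta_3|\rangle\le\delta$. Hence

$$K\omega_1^2\le C(\varepsilon+\chi),\qquad K\omega_1^4\le C(\varepsilon+\chi)^2/K. \tag{6.5}$$

For the other sites, (6.3)–(6.5) give $K\omega^4\le C(\varepsilon+\chi)$. Squaring yields $\chi\le C(\varepsilon+\chi)^2/K$. Since $\chi\le C$ and $K$ is large, it follows that $\chi\le C\varepsilon^2/K$.

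Now (6.4) and (6.5) prove (6.2). The bound on $V_j$ follows from (6.1) and (6.5). $\square$

Lemma 4.1(ii), (5.5) and (6.2) show that eventually $cI^k\le\Theta^k\le2I^k$. Divide Lemma 4.1(iii) by $I^k$ and absorb the error by (6.2). Since $I^k$ is nondecreasing, and tends to infinity for an unbounded solution, we obtain

$$\varepsilon\le C\big\langle S_+^{k-1}/\Theta^{k-1}\big\rangle. \tag{6.6}$$

## 7 Undecidability of Exponential Instability

We now show that the system is exponentially unstable exactly when the instance is solvable.

**Theorem 7.1** *If the instance is unsolvable, then every solution of (1.2) satisfies $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|\le0$.*

**Proof:** Take $\mu_0=0$. If $I$ is bounded, then so is $x$. We may therefore assume that the solution is unbounded.

Lemmas 3.1 and 4.1 give $\psi(\xi^k)\le\frac12\psi(\xi^{k-1})+CE_k$. Since $E_k$ is nondecreasing and $\psi(\xi^0)=O(E_1)$, we have $\psi(\xi^k)=O(E_k)$. The same lemmas then give

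$$-CE_k\le S^k\le S^{k-1}+CE_k.$$

Put $\sigma_k=S^k/\Theta^k$ and $\sigma=\limsup\sigma_k$. As $\Theta^k\to\infty$, we have $0\le\sigma\le1$, and $1-\sigma_k=\Theta^{k-1}/\Theta^k>0$ for large $k$. Consequently,

$$\sigma_k\le\sigma_{k-1}(1-\sigma_k)+CE_k/I^k.$$

Pass to a subsequence along which $\sigma_k\to\sigma$. By (6.2) and (6.6),

$$\sigma\le\sigma(1-\sigma)+C\sigma^2/K.$$

For large $K$ this forces $\sigma=0$. Hence $\varepsilon=0$ and $\log I^k=o(k)$. By (5.3), round $k$ takes place at time $2\pi k+o(k)$, and the result follows. $\square$

**Theorem 7.2** *If the instance is solvable, then some prepared solution grows exponentially.*

**Proof:** Let $\iota$ be a shortest word with $\gamma:=u^TM_\iota v>0$. Then $\gamma\le1/400$, and every proper prefix of $\iota$ has a nonpositive value.

Form a *block* $0\,\iota\,0\cdots0$ of length $L$, with at least one final zero and with $L$ above an absolute constant. Let $i_1,i_2,\dots$ be its periodic repetition. Take prepared masses with $b=L/\gamma$, leaving $z^0\in[-\frac12,\frac12]$ free. Put

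$$Z_k=z^{k-1}/r_k,\qquad\mathcal J_i=\{Z:|56Z-2i|\le\tfrac12\}\subset[-0.3,0.3].$$

Call $z^0$ *$k$-good* if $r_l>0$ and $Z_l\in\mathcal J_{i_l}$ for $1\le l\le k$.

*Step 1: estimates along good solutions.* Let $Y_k=\gamma\Theta^k/(LS^k)$, so that $Y_0\in[1,1.01]$. We prove by induction that a $k$-good solution satisfies, for $l\le k$,

$$S^l>0,\qquad\tfrac14\le Y_l\le4,\qquad\|h^l\|\le\tfrac12S^l,\qquad0.99\le S^l/S^{l-1}\le1.01, \tag{7.1}$$

where the last condition is omitted for $l=0$.

Assume (7.1), and apply Section 6 with last round $k+1$. By (6.6), $\varepsilon\le C\gamma/L$. Also $I^{k+1}\le CI^k\le CLS^k/\gamma$. Theorem 6.1 therefore gives

$$E_{k+1}\le\frac{C\gamma}{KL}S^k, \tag{7.2}$$

and the increments of $V_1$ and $V_3$ in each of these rounds are at most $C\gamma S^k/L$.

We next check that sites $1$, $3$ and $P$ gain mass in round $k+1$, given that they did so in all earlier rounds. We have $I_2=O(E_{k+1})$. Subtract (4.3) for round $k$ from (4.3) for round $k+1$, using the prepared masses when $k=0$. For $W_1^{k+1}$, $W_3^{k+1}$ and $r_{k+1}$ in turn, this gives the positive value $S^k(1+O(\gamma/L))$. In particular,

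$$0.99\le r_{k+1}/S^k\le1.01. \tag{7.3}$$

Suppose now that the solution is also $(k+1)$-good. Then (3.1) applies with the letter $i_{k+1}$, and the upper bound $2r$ in the definition of $S'$ is inactive. By Lemma 4.1(i),

$$\begin{aligned}
h^{k+1}&=X_{i_{k+1}}+O(E_{k+1}),\qquad|f^{k+1}|\le\tfrac12|f^k|+O(E_{k+1}),\\
S^{k+1}&=S^k+(u^Th^k-|f^k|)_++O(E_{k+1}),
\end{aligned}$$

where $X_{i_{k+1}}$ is evaluated at $(\xi^k,r_{k+1})$. These relations give all of (7.1) for $l=k+1$ except the bounds on $Y_{k+1}$.

The recurrences for $h$ and $f$ are contractions. Hence $f^l=O(E_l)$, and $h^l$ is within $O(E_l)$ of the exact product formed since the last letter $0$.

Consider a block that starts with amplitude $S$. All increments of the amplitude in this block are errors, except for the one that follows the last letter of $\iota$. Up to an error, that increment is $\gamma r$, where $r\in[0.99S,1.01S]$ is the input at the start of the block. By (7.2), the errors in the block add up to at most $C\gamma S/K$.

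Thus the amplitude stays in $[(1-\gamma/4)S,\,(1+2\gamma)S]$ throughout the block. Over a complete block it is multiplied by $1+\gamma'$ with $\gamma/2\le\gamma'\le2\gamma$, while $\Theta$ increases by $\beta LS$ with $0.9\le\beta\le1.1$. So $Y$ changes according to

$$Y\longmapsto\frac{Y+\beta\gamma}{1+\gamma'}.$$

This map preserves $[0.4,2.5]$. Within a block, $Y$ then stays in $[\frac14,4]$, which completes the induction.

*Step 2: choice of $z^0$.* The masses $I_j^k$ depend continuously on $z^0$. Indeed, $I(t)$ does so, uniformly on bounded intervals, because it is a linear function of $x(t)$. Window $q$ is the set of contacts in the interval whose centre is $\tau_q+\bar\theta_1$, with $\bar\theta_1$ taken before that window, and whose radius is one third of the least spacing of $(\tau_q)$. By induction on $q$, the mass and the first moment of each window are continuous.

For a $k$-good value, (3.1) and (7.2) give

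$$Z_{k+1}=\frac{r_k}{r_{k+1}}(56Z_k-2i_k)+O(1/K).$$

By (7.1) and (7.3), the ratio $r_k/r_{k+1}$ lies in $[0.96,1.04]$. Hence $Z_{k+1}\le-0.4$ when $Z_k$ is the left endpoint of $\mathcal J_{i_k}$, and $Z_{k+1}\ge0.4$ when it is the right endpoint. The same bounds hold for $Z_1$ at $z^0=-\frac12$ and $z^0=\frac12$.

The intermediate value theorem now gives nested closed intervals such that the $k$th consists of $k$-good values and is mapped by $Z_k$ onto $\mathcal J_{i_k}$. A common point of these intervals is good for every $k$.

For this solution, the amplitude is multiplied by at least $1+\gamma/2$ in every block. Hence $I^k\ge\Theta^k/2$ grows exponentially. Since $\log I^k=O(k)$ for large $k$, (5.3) shows that round $k$ takes place at time $O(k)$. So $\|x(t)\|$ grows exponentially. $\square$

**Proof of Theorem 1.1:** The order $n=8|\mathcal D|+1$ is absolute, and $A$ is computable from the instance. By Theorems 7.1 and 7.2, an algorithm for exponential instability would decide Post's problem with seven pairs.

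The eigenvalues of $A$ are $0,\pm i,\dots,\pm di$, and the constant polynomial $1$ solves (1.1) with $\lambda=0$. A solution of (1.1) with $\lambda>0$ would have $w_1>0$ and hence $x_1=0$. It would generate an unbounded solution for which every time is a contact. This is impossible, because the contacts of an unbounded solution eventually lie in short, separated windows. $\square$

**Corollary 7.3** *For the order $n$ of Theorem 1.1 and $J=\{1\}$, the set of rational matrices for which (1.2) is not exponentially unstable is not recursively enumerable.*

**Proof:** Otherwise the unsolvable instances of Post's problem would be recursively enumerable. The solvable instances are, so solvability would be decidable. $\square$

## 8 Conclusions

For symmetric matrices, the largest complementary eigenvalue decides whether (1.2) has an exponentially growing solution. For asymmetric matrices no algorithm decides this, even in a fixed dimension and with one constraint. By Corollary 7.3, no family of finitely checkable certificates can establish the absence of exponential growth in all cases where it holds.

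The result concerns growth exponents that are positive rather than zero. It does not decide the corresponding questions for Lyapunov stability or asymptotic stability with one constraint. The order $n$ is large and has not been optimized, and the matrices constructed are not claimed to arise from a model of frictional contact. It would be interesting to know the smallest order for which Theorem 1.1 holds, and whether it remains true when the rigid constraint is replaced by a compliant one.
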